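\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\Var}{\operatorname{Var}}

\title{Trading Environments for Samples in Invariant Risk\\ Minimization with Polynomial Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study invariant prediction when $r$ causal and $d-r$ spurious variables are mixed by an unknown polynomial map. This map, its inverse and the causal mechanism have fixed degree and polynomially bounded coefficients. The $m$ training environments are adversarial, apart from moment bounds, a small Gaussian component in the inputs, and a small smooth random perturbation. For a class with $p$ parameters, let $\kappa$ be the least integer with $m\binom{r+\kappa}{r}\ge p$. A form of Invariant Risk Minimization finds the causal predictor to error $\varepsilon$ from $(d^{\kappa+1}/\varepsilon)^{O(1)}$ samples per environment. If the class contains a $p$-dimensional family of additive couplings, every algorithm needs $d^{\Omega(\kappa)-O(1)}$ samples to reach a certain inverse-polynomial error. For such classes, polynomially many samples suffice if and only if $p\le m(r+1)^{O(1)}$. We make no claim about running time.
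\end{abstract}

\section{Introduction}

New environments are much harder to obtain than new samples. This is a difficulty for Invariant Risk Minimization (IRM), which finds causes by asking which relations to the label survive a change of environment \cite{irm}. Its original guarantee covers linear representations, and asks for about as many environments as there are spurious dimensions. Arjovsky et al.\ suspected that this is too cautious. In their Sections 3.3 and 4.2 they ask for a nonlinear notion of general position, suggest that richer classifiers should reduce the number of environments, and ask which problems can be solved from a few.

Imagine auditing a risk score in two hospitals. Checking that the score is right on average gives one equation per hospital, and a score with a thousand parameters can satisfy both while using a spurious feature. So we also check the score among low-risk patients, among high-risk patients, and on ever finer strata. The equations soon outnumber the parameters, and two hospitals appear to be enough. But if the hospitals differ smoothly, each new equation almost follows from the earlier ones. What it adds is faint, and may take a great many patients to see.

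Counting equations therefore answers only half of the question. We must also know how many samples it takes to replace the environments that we lack.

\paragraph{Contributions.} We determine this cost, up to constants in the exponent, for invertible polynomial scramblers of fixed degree and smoothed environments. Suppose that there are $d$ inputs, $r$ causal features, $p$ parameters and $m$ environments. For inverse-polynomial error, and for classes that contain enough additive couplings, the rule is:
\begin{center}
\emph{Find the least degree $\kappa$ at which $m$ copies of the polynomial classifiers on $r$ features\\ have $p$ coefficients in total. Learning then takes $d^{\Theta(\kappa)\pm O(1)}$ samples.}
\end{center}
Section~2 defines the setting and reviews earlier work. Section~3 gives an IRM penalty for nonlinear classifiers. Section~4 shows that this penalty attains the rule and that no algorithm beats it. With one causal feature, polynomial sample complexity requires $\Omega(p)$ environments. With $d^{\Omega(1)}$ causal features, two environments suffice. Section~5 discusses what remains open. All proofs are in the appendices.

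\section{Environments, parameters and samples}

Fix an integer $\ell\ge2$. Constants $c,C$ depend only on $\ell$, and $d$ is large in terms of $\ell$. We write $\gamma$ for the standard Gaussian measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$. The Euclidean norm is $|\cdot|$. For a polynomial map $q$, the sum of the absolute values of its coefficients is $|q|_1$.

We use a nonlinear version of the scrambled setup of \cite[Theorem 9]{irm}. The input is $X=S(Z_1,Z_2)$, with causes $Z_1\in\R^r$ and spurious variables $Z_2\in\R^{d-r}$, where $1\le r<d$. Every environment satisfies $\E^e[Y\mid Z_1]=w(Z_1)$. The law of $Z_1$ may change, and $Z_2$ may depend on both $Z_1$ and $Y$.

\begin{definition}
A polynomial map is \emph{$\ell$-bounded} if its degree is at most $\ell$ and its coefficients are at most $d^\ell$ in absolute value. A \emph{model} is a pair $(\Phi,w)$, where $w:\R^r\to\R$ is $\ell$-bounded and $\Phi$ consists of the first $r$ coordinates of $S^{-1}$, for a bijection $S$ of $\R^d$ such that $S$ and $S^{-1}$ are $\ell$-bounded. Its predictor is $f=w\circ\Phi$.
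\end{definition}

The learner knows a compact class $\M$ that contains the true model $(\Phi^*,w^*)$. We write $S^*$ for the true scrambler and $f^*$ for the causal predictor. The next definition bounds the size of $\M$ from above and from below.

\begin{definition}
The class $\M$ has \emph{dimension at most $p$} if, for every $\delta\in(0,1]$, at most $(d/\delta)^p$ of its members form a $\delta$-net in $|\cdot|_1$.

It \emph{contains $p$ couplings} if there is a $p$-dimensional linear space $\mathcal H$ of polynomial maps $\R^{d-r}\to\R^r$ of degree at most $\ell$ such that the model
\[
\Phi(u,v)=u+h(v),\qquad w(z)=|z|^2
\]
belongs to $\M$ for every $h\in\mathcal H$ with $|h|_1\le1$.
\end{definition}

Couplings are the layers of the invertible networks of \cite{nice}. The choice $w(z)=|z|^2$ makes the predictor depend on all $r$ causes.

\begin{example}\label{ex}
Let $r\le d/2$. The class of all models has dimension $O(rd^\ell)$, by counting coefficients. It contains $r\binom{d-r+\ell}{\ell}=\Omega(rd^\ell)$ couplings. Linear scramblers with quadratic $w$ form a class of dimension $O(rd)$ that contains $\Omega(rd)$ couplings.
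\end{example}

Some diversity among environments is indispensable. The linear theory obtains it by discarding a set of measure zero. That cannot bound the sample size, since an instance may lie arbitrarily close to the discarded set. We use smoothed analysis \cite{smoothed}: an adversary chooses the environments, and they are then slightly perturbed at random.

Let $H_\beta$ be the orthonormal Hermite polynomials, and define $KH_\beta=d^{-|\beta|}H_\beta$, where $|\beta|$ is the degree. With independent standard Gaussian coefficients $G=(G_\beta)$, put
\[
g=K^{1/2}G=\sum_\beta d^{-|\beta|/2}G_\beta H_\beta,\qquad \E\|g\|^2=(1-1/d)^{-d}\le4 .
\]
This is a smooth, rotation-invariant random function. The perturbation must respect the causal mechanism, so we condition on $\E_\gamma[g\mid\Phi^*]=0$. Explicitly, let $P_{\mathcal N}$ project onto the closure $\mathcal N$ of $\{K^{1/2}(\psi\circ\Phi^*):\psi\circ\Phi^*\in L^2(\gamma)\}$, and set
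\begin{equation}\label{xi}
\xi=K^{1/2}(I-P_{\mathcal N})G .
\end{equation}
Then $\xi$ is orthogonal to every function of $\Phi^*$, and it is independent of $g-\xi$.

\begin{definition}\label{smooth}
Fix $\sigma\in[d^{-\ell},1]$. \emph{Smoothed environments} $e=1,\dots,m$ arise as follows. An adversary chooses input laws $P^e$ and base regression functions $b_e$ with
\[
P^e\ge\sigma\gamma,\qquad \E^e|X|^j\le(dj)^{\ell j}\ \ (j\ge1),\qquad \E^eb_e^2\le d^{2\ell},\qquad \E^e[b_e\mid\Phi^*]=f^* .
\]
Independent copies $\xi_e$ of \eqref{xi} are then drawn. The labels follow any law with $\Var^e(Y\mid X)\le d^\ell$ and
\[
\E^e[Y\mid X]=b_e+\sigma\frac{d\gamma}{dP^e}\,\xi_e .
\]
The learner receives $n$ independent samples from each environment.
\end{definition}

The perturbation adds $\sigma\langle\xi_e,q\rangle$ to each moment $\E^e[Yq(X)]$, so $\E^e[Y\mid\Phi^*]=f^*$ still holds exactly. Probabilities below are over the perturbations and the samples.

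Four lines of earlier work bear on this problem.

First, there are counts for linear classifiers. Rosenfeld et al.\ \cite{risks} show that linear IRM needs more environments than spurious dimensions. Ahuja et al.\ \cite{ahuja} give sample bounds for linear and polynomial models, assuming a lower bound on a singular value that measures general position. Zhou et al.\ \cite{zhou} obtain minimax rates in linear Gaussian models under a diversity assumption. In our setting the margin has to be derived, and its size is the main issue.

Second, additional structure can make a few environments sufficient. Examples include linearly mixed Gaussian features that are independent given the label \cite{ifm,isr}, linear models with multi-node interventions \cite{lee}, causal graphs on observed variables \cite{montagna}, and a family containing Colored MNIST \cite{thesis}. Chen et al.\ \cite{ifm} already use smoothed environments, together with the covering and anti-concentration argument that we adapt in Appendix~B.2.

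Third, nonlinear classifiers impose more than linear ones. Kamath et al.\ \cite{kamath} exhibit the gap, and point out that exact invariance is fragile under sampling. Wald et al.\ \cite{wald} express the stronger constraint as calibration in every environment. Our penalty is a polynomial form of that constraint.

Fourth, Kir\'aly and Larsen \cite{fano} show that generic polynomials vanishing on a linear subspace determine it once the equations outnumber the parameters, a single quadric excepted. This is the closest precedent for our count. It concerns linear representations and exact moments, and gives no sample bound in either direction.

\section{A penalty for nonlinear classifiers}

The practical version of IRM differentiates the risk with respect to a scalar dummy classifier. We replace that scalar by a polynomial of degree $k$. With $\hat R^e$ the empirical squared error, consider
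\begin{equation}\label{irmk}
\min_{(\Phi,w)\in\M}\ \sum_{e=1}^m\left[\hat R^e(w\circ\Phi)+\frac\lambda4\,\Big|\nabla_{c\mid c=0}\,\hat R^e\Big(w\circ\Phi+\sum_{|\alpha|\le k}c_\alpha\Phi^\alpha\Big)\Big|^2\right].\tag{IRM$_k$}
\end{equation}
The penalty equals $\lambda|\hat\Delta|^2$, where $\hat\Delta$ is the empirical version of the violation vector
\[
\Delta(\Phi,w)=\Big(\E^e\big[(Y-w(\Phi(X)))\,\Phi(X)^\alpha\big]\Big)_{e\le m,\ |\alpha|\le k}.
\]
This vector vanishes at the true model. The coefficients $c_\alpha$ are never trained. Each environment thus supplies $N_k=\binom{r+k}{r}$ equations and no new unknowns. Define the \emph{critical degree}
\[
\kappa=\min\{k\ge0:\ mN_k\ge p\}.
\]
We assume $1\le m\le p\le d^{\ell+2}$ throughout. Surplus environments can be discarded, and every class has dimension $O(d^{\ell+1})$.

\section{Generalization from few environments}

\subsection{Nonlinear general position}

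We measure how much a representation uses the spurious variables by
\[
\leak(\Phi)=\big|\partial_{z_2}(\Phi\circ S^*)\big|_1 .
\]
The leak is zero exactly when $\Phi(X)$ is a function of $Z_1$. Our first theorem says that any leak produces a violation of controlled size, uniformly over the class.

\begin{theorem}\label{gp}
Let $\M$ have dimension at most $p$, let the environments be smoothed, and take $k=4\kappa+4$. For each $\tau\in(0,1)$, with probability at least $1-2/d$, every $(\Phi,w)\in\M$ with $\leak(\Phi)\ge\tau$ satisfies $|\Delta(\Phi,w)|\ge(\tau/d^k)^C$.
\end{theorem}

The reason is that a leak in $\Phi$ passes to many polynomials in $\Phi$ at once (Lemma~\ref{margin}). The penalty therefore removes $Z_2$, and the risk term selects the right function of $Z_1$.

\begin{theorem}\label{upper}
Under the assumptions of Theorem~\ref{gp}, there are constants $C_1,C_2$ such that the following holds for every $\varepsilon\in(0,1)$. If
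\[
\lambda=(d^{\kappa+1}/\varepsilon)^{C_1},\qquad n\ge(d^{\kappa+1}/\varepsilon)^{C_2},
\]
then, with probability at least $1-4/d$, every minimizer of \eqref{irmk} satisfies $\leak(\hat\Phi)\le\varepsilon$ and $\|\hat f-f^*\|\le\varepsilon$.
\end{theorem}

This is an out-of-distribution guarantee. The difference $\hat f-f^*$ is a polynomial of degree at most $\ell^2$, so
\[
|\hat f(x)-f^*(x)|\le d^C\varepsilon\,(1+|x|)^{\ell^2}\qquad\text{for every }x\in\R^d,
\]
whichever intervention produced $x$.

Theorem~\ref{upper} allows $m=1$, because the low degree of $w^*$ is itself a testable restriction. When the environments share an input law, invariance alone removes the spurious variables.

\begin{proposition}\label{freew}
In the setting of Theorem~\ref{gp}, let $m\ge2$ and let all $P^e$ coincide. Allow $w^*$ to be any square-integrable function, with $\Phi^*$ still among the representations of $\M$. If $n\ge(d^{\kappa+1}/\varepsilon)^C$, then, with probability at least $1-4/d$, every representation in $\M$ that minimizes
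\[
\sum_{e\ge2}\ \sum_{|\alpha|\le k}\big(\hat\E^e[Y\Phi^\alpha]-\hat\E^1[Y\Phi^\alpha]\big)^2
\]
has leak at most $\varepsilon$.
\end{proposition}

\subsection{A lower bound for all algorithms}

The next theorem applies to every learner, with unlimited computation and with full knowledge of $w^*$, the input law and the noise law.

\begin{theorem}\label{lower}
Let $\M$ contain $p$ couplings, and let $1\le n\le d^{\kappa/10-\ell-3}$. For every learner there are a model in $\M$ and smoothed environments, with standard Gaussian inputs and standard Gaussian label noise, for which
\[
\Pr\big(\|\hat f-f^*\|\le d^{-C}\big)\le1/3 .
\]
\end{theorem}

The proof constructs environments whose dependence on the model passes, up to an undetectable remainder, through fewer than $p$ polynomials in the parameters. Lemma~\ref{sketch} shows that so few polynomials cannot locate the parameters, even when their values are known exactly. The lemma needs no bound on their coefficients or on their conditioning.

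The error in Theorem~\ref{lower} is inverse-polynomial. At constant error we prove weaker bounds, which show that the obstruction persists.

\begin{theorem}\label{constant}
Suppose that a learner attains $\|\hat f-f^*\|\le1/5$ with probability at least $2/3$, for every model in $\M$ and all smoothed environments.
\begin{enumerate}
\item[(i)] Let $r=1$. Let $\M$ contain the models $\Phi=u+h(v)$, $w(z)=z$, for all $h$ with $\|h\|\le1$ in a $p$-dimensional space of polynomials of degree at most $\ell$. Then
\[
\log(nd)\ge c\,(p/m)^{2/(\ell+6)} .
\]
\item[(ii)] Let $r\le\sqrt d$. Let $\M$ contain all models in which $S$ is orthogonal and $w$ is the first coordinate. Then
\[
m\,(r+1)^{C\log(nd)/\log d}\,\log(nd)\ge c\,d .
\]
\end{enumerate}
\end{theorem}

\subsection{Which problems need only a few environments?}

Multiplying $p$ by a positive integer $a$ multiplies $\kappa+1$ by at most $a$; see \eqref{grow}. Also, $\kappa$ stays bounded exactly when $p/m\le(r+1)^{O(1)}$, since $\max\{k+1,r^k/k!\}\le N_k\le(r+1)^k$. Theorems~\ref{upper} and~\ref{lower} now give a characterization.

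\begin{corollary}
Consider a sequence of classes, with $d\to\infty$, that have dimension $O(p)$ and contain $p$ couplings. The causal predictor can be learned from $m$ smoothed environments with $\mathrm{poly}(d,1/\varepsilon)$ samples if and only if
\[
p\le m\,(r+1)^{O(1)} .
\]
\end{corollary}

For the two classes of Example~\ref{ex}, two environments give polynomial sample complexity if and only if $r\ge d^{\Omega(1)}$. By Theorem~\ref{constant}(ii), this remains true at error $1/5$. Table~\ref{tab} lists the main regimes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Causal features & Critical degree & Environments for polynomial sample size\\
\midrule
$r=1$ & $\kappa+1=\lceil p/m\rceil$ & $\Omega(p)$\\
$r$ fixed & $\kappa+1\asymp(p/m)^{1/r}$ & $\Omega(p)$\\
$r\ge d^{\Omega(1)}$ & $\kappa=O(1)$ & two suffice\\
\bottomrule
\end{tabular}
\caption{Regimes for the classes of the corollary. At error $d^{-C}$, the sample size lies between $d^{\kappa/10-\ell-3}$ and $d^{O(\kappa+1)}$.}\label{tab}
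\end{table}

In this setting, then, richer classifiers do replace environments, as \cite{irm} anticipated. The rank of the invariant representation decides whether the replacement is affordable. At bounded rank, the linear dependence on the number of parameters cannot be avoided with polynomially many samples.

\section{What remains: a short dialogue}

\noindent\emph{Nadia and Tom are deciding whether to recruit a third hospital.}

\medskip\noindent\textsc{Tom:} Could we just collect more patients from the two that we have?

\smallskip\noindent\textsc{Nadia:} In this model, yes, if many features are jointly invariant. If only one score is invariant, halving the number of hospitals roughly doubles both bounds on $\log n$.

\smallskip\noindent\textsc{Tom:} How far does that extend?

\smallskip\noindent\textsc{Nadia:} The proofs use polynomial scramblers and one smooth perturbation. Other networks, or rougher perturbations, may have a different exchange rate. The constants in the two exponents differ, and the right exponent at constant error is open.

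\smallskip\noindent\textsc{Tom:} And can we compute the minimizer?

\smallskip\noindent\textsc{Nadia:} That is open too. Related invariance problems are NP-hard in the worst case \cite{gu}. These theorems tell us when the data contain the answer.

\appendix
\section{Two additional results}

The first lemma turns one leak into many independent violations.

\begin{lemma}\label{margin}
Let $(\Phi,w)$ be a model with $\leak(\Phi)\ge\tau>0$, and let $1\le k\le4d^{\ell+2}$. The covariance of the Gaussian vector $(\langle\xi,\Phi^\alpha\rangle)_{|\alpha|\le k}$ has at least $N_{k-1}$ eigenvalues of size at least $\tau^2d^{-Ck}$.
\end{lemma}

The second says that a polynomial map into fewer dimensions cannot be inverted accurately.

\begin{lemma}\label{sketch}
Let $F:\R^p\to\R^M$ be a polynomial map of degree at most $D\ge1$, with $M<p$. Let $\theta$ be uniform on $[0,1]^p$. Every estimator $\hat\theta$, possibly randomized, satisfies
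\[
\Pr\big(|\hat\theta(F(\theta))-\theta|\le(10^6p^6D^3)^{-1}\big)\le1/10 .
\]
\end{lemma}

\section{Proofs}

We use the following estimates without further comment. Let $q$ be a polynomial of degree at most $j$ in at most $d$ variables, where $1\le j\le d^C$.
\begin{itemize}
\item The norms $|q|_1$, $\|q\|$ and $\sup_{[-1,1]^d}|q|$ agree within a factor $d^{Cj}$. Indeed, there are at most $(d+1)^j$ monomials, the changes of basis between monomials and Hermite polynomials have entries at most $(Cj)^{Cj}$, and Markov's derivative inequality bounds each coefficient by $j^{2j}\sup|q|$.
\item These norms grow by at most $d^{Cj}$ under differentiation and under $K^{-1/2}$. The same holds under multiplication by, or substitution of, a polynomial map of degree at most $C$ with coefficients at most $d^C$. This is because $|\cdot|_1$ is submultiplicative.
\item By the moment condition, $\|q\|_{L^6(P^e)}\le d^{Cj}|q|_1$.
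\end{itemize}
We also use Gaussian hypercontractivity: $\|h\|_{L^s(\gamma)}\le s^{\ell/2}\|h\|$ for $s\ge2$ and polynomial maps $h$ of degree at most $\ell$. Finally, multiplying the monomials of degree at most $j$ by the powers $0,\,j+1,\dots,(a-1)(j+1)$ of one variable gives
\begin{equation}\label{grow}
N_{a(j+1)-1}\ge aN_j .
\end{equation}

\subsection{Proof of Lemma~\ref{margin}}

Choose a spurious coordinate $a$ with $|\partial_a(\Phi\circ S^*)|_1\ge\tau/d$. Define
\[
\mathcal Dq=\big(\partial_a(q\circ S^*)\big)\circ(S^*)^{-1}=A\cdot\nabla q,\qquad A=(\partial_aS^*)\circ(S^*)^{-1}.
\]
The field $A$ has degree at most $\ell^2$, and $|A|_1\le d^C$. The adjoint in $L^2(\gamma)$ is $\mathcal D^\dagger q=(x\cdot A)q-\operatorname{div}(Aq)$. The operator $\mathcal D$ annihilates $\psi\circ\Phi^*$ for every $\psi\in C_c^\infty(\R^r)$. By density, $\mathcal D^\dagger$ maps polynomials to polynomials that are orthogonal to every function of $\Phi^*$.

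Let $q$ have degree at most $\ell k$ and $\mathcal Dq\ne0$, and put $h=\mathcal D^\dagger\mathcal Dq$. Then $K^{-1/2}h\perp\mathcal N$, so Cauchy--Schwarz gives
\begin{equation}\label{var}
\Var\langle\xi,q\rangle=\|(I-P_{\mathcal N})K^{1/2}q\|^2\ge\frac{\langle h,q\rangle^2}{\|K^{-1/2}h\|^2}=\frac{\|\mathcal Dq\|^4}{\|K^{-1/2}h\|^2}\ge d^{-Ck}\|\mathcal Dq\|^2 .
\end{equation}
It remains to find many polynomials $\varphi$ for which $\mathcal D(\varphi\circ\Phi)$ is large.

Let $S$ be a scrambler for the candidate $\Phi$, and let $W=(\mathcal D\Phi)\circ S$. This map has bounded degree. Since $\partial_a(\Phi\circ S^*)=W\circ S^{-1}\circ S^*$, we have $|W|_1\ge\tau d^{-C}$. Pick $(y,y')\in[-1,1]^r\times[-1,1]^{d-r}$ with $\beta:=|W(y,y')|\ge d^{-C}|W|_1$. Pick an orthogonal matrix $O$ with $W(y,y')=\beta Oe_1$. For $t\in\R^r$ set
\[
B(t)=O^\top W(y+Ot,y'),\qquad\psi(t)=\varphi(y+Ot).
\]
Then $B(0)=\beta e_1$, $|B|_1\le d^C\beta$ and $\beta\ge\tau d^{-C}$. The chain rule gives
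\begin{equation}\label{chain}
(B\cdot\nabla\psi)(t)=\big(\mathcal D(\varphi\circ\Phi)\big)\big(S(y+Ot,y')\big).
\end{equation}

On polynomials of degree at most $k-1$, let $J$ be integration in $t_1$ from $0$, divided by $\beta$. Let $T\chi$ be $(B-B(0))\cdot\nabla J\chi$ with the terms of degree at least $k$ deleted. In $|\cdot|_1$, the norm of $J$ is at most $1/\beta$ and that of $T$ is at most $k|B|_1/\beta\le d^C$. Moreover $T$ raises the lowest degree, so $T^k=0$. Hence
\[
\psi=J\sum_{i<k}(-T)^i\chi
\]
has degree at most $k$ and satisfies $|\psi|_1\le d^{Ck}|\chi|_1/\tau$. By construction, $B\cdot\nabla\psi$ agrees with $\chi$ in all degrees below $k$.

The linear map $\chi\mapsto\varphi$ is therefore injective, and its image has dimension $N_{k-1}$. On this image, \eqref{chain} gives
\[
\tau|\varphi|_1\le d^{Ck}|\chi|_1\le d^{Ck}|B\cdot\nabla\psi|_1\le d^{C'k}\|\mathcal D(\varphi\circ\Phi)\| .
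\]
Now apply \eqref{var} with $q=\varphi\circ\Phi$, and the Courant--Fischer principle.\qed

\subsection{Proof of Theorem~\ref{gp}}

By \eqref{grow}, $mN_{k-1}\ge4p$. Also $k\le4p$, since $\kappa\le p-1$. By Markov's inequality, all $\|\xi_e\|\le d^{\ell+2}$ with probability at least $1-1/d$. On this event $\E^eY^2\le d^C$, because $\sigma\,d\gamma/dP^e\le1$. Consequently $\Delta$ and $\leak$ are $L$-Lipschitz on $\M$, with $L=d^{Ck}$.

Fix a model with leak at least $\tau/2$. Its violation vector is a deterministic vector plus $(\sigma\langle\xi_e,\Phi^\alpha\rangle)_{e,\alpha}$. By Lemma~\ref{margin}, in a suitable orthonormal basis at least $2p$ of its coordinates are independent Gaussians with standard deviation at least $s=\tau d^{-Ck}$. Put $\delta=s^2/(4d^2L)$. Whatever the means are,
\[
\Pr(|\Delta|\le2\delta)\le(2\delta/s)^{2p}.
\]
Take a $(\delta/L)$-net of $\M$. The probability that one of its members has leak at least $\tau/2$ and $|\Delta|\le2\delta$ is at most
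\[
(dL/\delta)^p(2\delta/s)^{2p}=d^{-p}.
\]
On the Lipschitz event, any model with leak at least $\tau$ and $|\Delta|\le\delta$ would have such a member as its nearest net point. Since $\delta\ge(\tau/d^k)^C$, the theorem follows.\qed

\subsection{Proofs of Theorem~\ref{upper} and Proposition~\ref{freew}}

Work on the two events of the preceding proof, with $\tau$ to be chosen. Write $R=\sum_eR^e$ and $\hat R=\sum_e\hat R^e$. Both $\Delta$ and $R(f)-R(f^*)$ are linear in the moments of $X^\beta$ and $YX^\beta$ with $|\beta|\le Ck$, and the coefficients are at most $d^{Ck}$ uniformly over $\M$. By H\"older's inequality, these variables have $L^{3/2}$ norm at most $d^{Ck}$.

Independent centered variables satisfy $\E|\sum_iU_i|^{3/2}\le2\sum_i\E|U_i|^{3/2}$ \cite{vbe}. So each empirical moment has expected error at most $d^{Ck}n^{-1/3}$. Sum over the moments and apply Markov's inequality, once to this sum and once to $\hat R(f^*)$. With probability at least $1-2/d$ we get $\hat R(f^*)\le d^C$ and, uniformly over $\M$,
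\[
|\hat\Delta-\Delta|\le\eta,\qquad\big|\hat R(f)-\hat R(f^*)-R(f)+R(f^*)\big|\le\eta,\qquad\eta=d^{Ck}n^{-1/3}.
\]
Compare a minimizer with the true model, at which $\Delta=0$. This gives
\[
|\hat\Delta(\hat\Phi,\hat w)|^2\le d^C/\lambda+\eta^2,\qquad R(\hat f)-R(f^*)\le\eta+\lambda\eta^2 .
\]
If $\lambda\ge16d^C/\delta^2$ and $\eta\le\delta/4$, then $|\Delta(\hat\Phi,\hat w)|<\delta$. Hence $\leak(\hat\Phi)<\tau$.

Let $\bar f(x)=\hat f(S^*(\Phi^*(x),0))$. The terms of $\hat\Phi\circ S^*$ that involve $z_2$ have total coefficient norm at most $\tau$, so $|\hat f-\bar f|_1\le d^C\tau$. In every environment, $Y-f^*$ is orthogonal to $\bar f-f^*$, which is a function of $Z_1$. Therefore
\[
R^e(\hat f)-R^e(f^*)=\E^e(\hat f-f^*)^2-2\,\E^e\big[(Y-f^*)(\hat f-\bar f)\big]\ge\sigma\|\hat f-f^*\|^2-d^C\tau .
\]
Thus $\|\hat f-f^*\|^2\le d^C(\tau+\eta+\lambda\eta^2)$. Choose $\tau=\varepsilon^2d^{-C}/3$, then $C_1$, and then $C_2$. This proves Theorem~\ref{upper}.

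For Proposition~\ref{freew}, replace $\Delta$ by the vector $(\E^e[Y\Phi^\alpha]-\E^1[Y\Phi^\alpha])_{e\ge2,\,|\alpha|\le k}$. It vanishes at $\Phi^*$ because the input laws coincide. Conditionally on $\xi_1$, its $m-1$ blocks are independent, and $(m-1)N_{k-1}\ge2p$. So Appendix~B.2 applies with $\tau=\varepsilon$. An empirical minimizer has population violation at most $2\eta<\delta$, and hence leak below $\varepsilon$.\qed

\subsection{Proof of Lemma~\ref{sketch}}

The Jacobian of $F$ has rank less than $p$ over the field of rational functions. By Cramer's rule, there is a nonzero polynomial vector field $W$, of degree at most $Q=pD$, along which $F$ is constant. We show that its direction varies slowly around most points, and then flow along it. The first step uses an idea of Kane \cite{kane}: a polynomial is rarely much smaller than its derivative.

Let $q$ be any polynomial map of degree at most $Q$ into a Euclidean space. We claim that
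\begin{equation}\label{ratio}
\Pr\big(|\nabla q(\theta)|>\Lambda|q(\theta)|\big)\le4p^{3/2}Q^2/\Lambda .
\end{equation}
For a nonzero scalar polynomial $s$ in one variable, $|s'/s|$ is at most $Q$ divided by the distance to the nearest complex root. So $|s'|>\Lambda'|s|$ on a set of length at most $2Q^2/\Lambda'$.

For vector-valued $q$ in one variable, take $s=G\cdot q$ with $G$ standard Gaussian. At a point where $|q'|>\Lambda'|q|>0$, the variables $s'/|q'|$ and $s/|q|$ are exchangeable. So $|s'|>\Lambda'|s|$ there with probability at least $1/2$. This also holds where $q=0$ and $q'\ne0$. By Fubini's theorem, $|q'|>\Lambda'|q|$ on a set of length at most $4Q^2/\Lambda'$. Apply this along each coordinate with $\Lambda'=\Lambda/\sqrt p$ to get \eqref{ratio}.

Take $\Lambda=80p^{3/2}Q^3$ and apply \eqref{ratio} to $\nabla^jW$ for $0\le j<Q$. We obtain a set $\Gamma\subset[0,1]^p$ of measure at least $19/20$ on which $W\ne0$ and $|\nabla^jW|\le\Lambda^j|W|$ for all $j$. By Taylor's formula, within distance $1/(10\Lambda)$ of any $\theta\in\Gamma$,
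\[
|W-W(\theta)|\le0.11\,|W(\theta)|,\qquad|\nabla W|\le1.11\,\Lambda|W(\theta)| .
\]
On this ball the unit field $\bar W=W/|W|$ satisfies $|\operatorname{div}\bar W|\le2\Lambda p$ and $\bar W\cdot\bar W(\theta)\ge1/2$.

Let $\Psi_t$ be the flow of $\bar W$, and let $T=1/(10\Lambda p)$. For $0\le t\le T$, the map $\Psi_t$ is defined and injective on $\Gamma$, and it preserves $F$. Its Jacobian determinant is at least $1/2$. It moves each point of $\Gamma$ by a distance between $t/2$ and $t$.

By conditioning on its randomness, assume that $\hat\theta$ is deterministic. Let $E\subset\Gamma$ be the set on which its error is at most $T/500$. This tolerance exceeds the one in the statement. The sets $\Psi_{jT/100}(E)$, $j=1,\dots,100$, are disjoint. Otherwise two points of $E$ would lie on one trajectory, at distance at least $T/200$. They would share a value of $F$, and so both would be within $T/500$ of the same estimate, which is impossible.

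These sets lie in a cube of volume $(1+2T)^p\le2$, and each has at least half the volume of $E$. So $E$ has volume at most $1/25$. Finally, $1/25+1/20<1/10$.\qed

\subsection{Proof of Theorem~\ref{lower}}

If $r>\sqrt d$, then $\kappa\le2\ell+5$, and no $n\ge1$ meets the hypothesis. So assume $r\le\sqrt d$. Put $k=\kappa-1$. Then $1\le k\le p$ and $mN_k<p$.

Let $h_1,\dots,h_p$ be an orthonormal basis of $\mathcal H$ in $L^2(\gamma)$. Draw $\theta$ uniformly from $[0,\rho]^p$, where $\rho=d^{-C_0}$, and write
\[
h=\sum_i\theta_ih_i,\qquad\Phi_\theta=u+h(v),\qquad f_\theta=|u|^2+2u\cdot h+|h|^2 .
\]
Looking at the part that is linear in $u$, we have $\|f_\theta-f_{\theta'}\|\ge2|\theta-\theta'|$. Given any constant $C_3$, hypercontractivity lets us choose $C_0$ so that
\begin{equation}\label{small}
|h|_1\le1,\qquad\|h\|_{L^{4k}(\gamma)}\le d^{-C_3}.
\end{equation}
We take $C_3$ large enough for the estimates below.

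\paragraph{Step 1: enforcing the first $N_k$ constraints.} For $q\in L^2(\gamma)$, let $q^{(j)}$ be its part of Hermite degree $j$ in $u$. Put
\[
a=d^{1/8},\qquad\|q\|_*=\sum_ja^j\|q^{(j)}\| .
\]
Since $\E\|g^{(j)}\|^2\le4(r/d)^j$, we have $\E\|g\|_*\le4$. By \eqref{small}, $\|f_0-f_\theta\|_*\le1$.

For $y\in\R^r$, let $\mathsf A_y=y\cdot(u-\nabla_u)$, the adjoint of $y\cdot\nabla_u$. It raises the Hermite degree by one, and has norm $|y|\sqrt{j+1}$ on degree $j$. So a function $q(u)$ of Hermite degree $j$ satisfies
\begin{equation}\label{create}
\Big\|\frac{\mathsf A_y^iq}{i!}\Big\|\le|y|^i\binom{i+j}{i}^{1/2}\|q\| .
\end{equation}
Translating the signed measure $q\gamma$ by $y$ gives the measure with density $\sum_i\mathsf A_y^iq/i!$ relative to $\gamma$. This identity is the adjoint of Taylor's formula.

Let $\mathcal P$ be the space of polynomials in $u$ of degree at most $k$. Define $\mathcal T_\theta:L^2(\gamma)\to\mathcal P$ by
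\[
\mathcal T_\theta q=\sum_{|\alpha|\le k}\langle q,H_\alpha\circ\Phi_\theta\rangle H_\alpha(u)=\sum_{i+j\le k}\frac1{i!}\,\E_v\big[\mathsf A^i_{h(v)}q^{(j)}\big].
\]
The terms with $i=0$ give $\mathcal T_0$, the orthogonal projection onto $\mathcal P$. By \eqref{create} and Cauchy--Schwarz in $v$, the term $(i,j)$ has norm at most $(\sqrt k\,d^{-C_3})^i\|q^{(j)}\|$. Hence $\|(\mathcal T_\theta-\mathcal T_0)q\|_*\le\frac12\|q\|_*$.

The restriction $U_\theta$ of $\mathcal T_\theta$ to $\mathcal P$ therefore has an inverse of $*$-norm at most $2$. It is the identity plus blocks that raise the degree, and a block that raises the degree by $i$ is a homogeneous polynomial of degree $i$ in $\theta$. The same is then true of $U_\theta^{-1}$. Define
\[
L_\theta=I-U_\theta^{-1}\mathcal T_\theta .
\]
This operator has $*$-norm at most $4$ and satisfies $\mathcal T_\theta L_\theta=0$. It fixes every function that is orthogonal to all functions of $\Phi_\theta$.

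\paragraph{Step 2: the environments.} Draw independent copies $g_e$ of $g$, independently of $\theta$. Let $P^e=\gamma$ and $Y=\mu_e(X)+N(0,1)$, where
\[
\zeta_e=L_\theta(\sigma g_e+f_0-f_\theta),\qquad\mu_e=f_\theta+\zeta_e-\E_\gamma[\zeta_e\mid\Phi_\theta].
\]
Note that $\E\|\zeta_e\|_*\le20$.

We check that these are smoothed environments. Given $\theta$, write $g_e=\xi_e+\xi_e'$, with $\xi_e$ as in \eqref{xi} for $\Phi^*=\Phi_\theta$, and $\xi_e'$ independent of $\xi_e$. Both $L_\theta$ and $I-\E_\gamma[\,\cdot\mid\Phi_\theta]$ fix $\xi_e$. So $\mu_e=b_e+\sigma\xi_e$, where $b_e$ depends only on $(\theta,\xi_e')$ and satisfies $\E_\gamma[b_e\mid\Phi_\theta]=f_\theta$. Also $\|b_e\|\le Cr+\|\zeta_e\|+\|\xi_e\|$. By Gaussian concentration, all these norms are at most $d^2$ with probability $1-o(1)$. On that event, conditionally on $\theta$ and the $\xi_e'$, Definition~\ref{smooth} holds.

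\paragraph{Step 3: the remaining constraints are almost satisfied.} We claim that if $\mathcal T_\theta\zeta=0$ and $\|\zeta\|_*<\infty$, then
\begin{equation}\label{tail}
\E_\gamma\big|\E_\gamma[\zeta\mid\Phi_\theta]\big|\le d^{-k/10}\|\zeta\|_* .
\end{equation}
The left side is the total variation norm of the image of $\zeta\gamma$ under $\Phi_\theta$. Split this measure according to the event $\Omega=\{|h(v)|\le1/a\}$. By \eqref{small}, $\gamma(\Omega^c)^{1/4}\le(ad^{-C_3})^k$. So the part from $\Omega^c$ has norm at most $\|\zeta\|\gamma(\Omega^c)^{1/2}\le d^{-k}\|\zeta\|$.

The part from $\Omega$ has density
\[
q=\sum_{i,j}\frac1{i!}\,\E_v\big[1_\Omega\,\mathsf A^i_{h(v)}\zeta^{(j)}\big]
\]
relative to the Gaussian measure on $\R^r$. Indeed, by \eqref{create} the terms of degree $J=i+j$ have total norm at most
\[
\sum_{j\le J}a^{j-J}2^{J/2}\|\zeta^{(j)}\|\le(\sqrt2/a)^J\|\zeta\|_*,
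\]
so the series converges in $L^2$. The degrees above $k$ contribute at most $2(\sqrt2/a)^{k+1}\|\zeta\|_*$ to $\|q\|$. For $|\alpha|\le k$, the condition $\mathcal T_\theta\zeta=0$ gives
\[
|\langle q,H_\alpha\rangle|=|\langle1_{\Omega^c}\zeta,H_\alpha\circ\Phi_\theta\rangle|\le\|\zeta\|\;\|H_\alpha\circ\Phi_\theta\|_{L^4(\gamma)}\;\gamma(\Omega^c)^{1/4}.
\]
The middle factor is at most $d^{Ck}$, with $C$ independent of $C_3$, and there are fewer than $p$ such $\alpha$. So the low degrees contribute at most $d^{-k}\|\zeta\|$. Adding the three contributions proves \eqref{tail}.

\paragraph{Step 4: too few numbers.} Consider ideal data in which $\mu_e$ is replaced by
\[
\tilde\mu_e=f_\theta+\zeta_e=f_0+\sigma g_e-F_e(\theta),\qquad F_e(\theta)=U_\theta^{-1}\mathcal T_\theta(\sigma g_e+f_0-f_\theta)\in\mathcal P .
\]
Two Gaussians of unit variance differ in total variation by at most the difference of their means. By \eqref{tail}, the real and ideal samples can be coupled so that they differ with probability at most $20mn\,d^{-k/10}\le20d^{-9/10}\le1/10$.

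Now condition on $g_1,\dots,g_m$. The parameter $\theta$ is still uniform. The ideal data depend on it only through $F=(F_1,\dots,F_m)$. This is a polynomial map of degree at most $2k+2$ into a space of dimension $mN_k<p$.

An estimate with $\|\hat f-f_\theta\|\le\varepsilon$ yields $|\hat\theta-\theta|\le\varepsilon$, by choosing the nearest $f_{\hat\theta}$. Rescale the cube and apply Lemma~\ref{sketch} with
\[
\varepsilon=\rho\,\big(10^6p^6(2k+2)^3\big)^{-1}\ge d^{-C}.
\]
The learner succeeds with probability at most $1/10$ on the ideal data, and so at most $1/5$ on the real data. The bases satisfy Definition~\ref{smooth} with probability $1-o(1)$. Hence some admissible choice of $\theta$ and $(b_e)$ has success probability at most $1/3$.\qed

\subsection{Proof of Theorem~\ref{constant}}

Both parts use one information bound. Consider a finite family $\Theta$ of models. Assume that their predictors have degree at most $\ell$, satisfy $\|f\|^2\le2$, and are pairwise at least $1/2$ apart. For each model choose a space $\mathcal U$ of functions of $\Phi$, of dimension at most $M$. Let $\Pi$ project onto $K^{1/2}\mathcal U\subset\mathcal N$, and put
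\[
s=d^{\ell/2},\qquad\zeta=sK^{1/2}(I-\Pi)G .
\]
Then $\zeta\perp\mathcal U$. We claim that if every model in $\Theta$ satisfies
\begin{equation}\label{hyp}
\E\,\E_\gamma\big|\E_\gamma[\zeta\mid\Phi]\big|\le1/(10mn),
\end{equation}
then the existence of the learner forces
\begin{equation}\label{fano}
\log|\Theta|\le CmM\log(nd).
\end{equation}

Draw the model uniformly from $\Theta$. Use Gaussian inputs, unit Gaussian noise, and regression functions $f+\zeta_e-\E_\gamma[\zeta_e\mid\Phi]$, with independent copies $\zeta_e$ of $\zeta$. Since $I-\Pi=(I-P_{\mathcal N})+(P_{\mathcal N}-\Pi)$ and $s\ge\sigma$, we can realize $\zeta_e$ as $\sigma\xi_e$ plus an independent Gaussian function. As in Step 2 above, these are smoothed environments with probability $1-o(1)$. By \eqref{hyp}, the learner still identifies the model with probability at least $1/2$ when the regression functions are $f+\zeta_e$.

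Given the $n$ inputs of one environment, let $\Psi$ send $y\in L^2(\gamma)$ to the values of $sK^{1/2}y$ at these inputs. Then $\E\|\Psi\|_{\mathrm{HS}}^2\le4ns^2$. The labels have law $N(\Psi y,\,I+\Psi(I-\Pi)\Psi^\top)$, where $y=K^{-1/2}f/s$ and $\|y\|^2\le2$.

Compare this law with $N(0,I+\Psi\Psi^\top)$, which does not depend on the model. The first covariance is smaller than the second, and their difference has rank at most $M$. So the Kullback--Leibler divergence is at most $1+\frac M2\log(1+\|\Psi\|_{\mathrm{HS}}^2)$. Average over the inputs and sum over the environments. Fano's inequality then gives \eqref{fano}.

\paragraph{Part (i).} The unit ball of a $p$-dimensional space contains $2^p$ points at mutual distance at least $1/2$. Let these index $\Theta$. Put $t=\lceil C\log(nd)\rceil$, and take a grid of frequencies $\omega_i\in[-t,t]$ with spacing $(2t)^{-\ell/2}/10$. Let $\mathcal U$ be spanned by $\Phi^j\cos(\omega_i\Phi)$ and $\Phi^j\sin(\omega_i\Phi)$ for $j<t$. Then $M\le Ct^{2+\ell/2}$.

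Let $\nu$ be the image of $\zeta\gamma$ under $\Phi$, so that $\hat\nu(\omega)=\E_\gamma[\zeta e^{\mathrm i\omega\Phi}]$. For $|\omega|\le t$, expand around the nearest grid point and use hypercontractivity. This puts $e^{\mathrm i\omega\Phi}$ within $e^{-t}$ of the complex span of $\mathcal U$, so $|\hat\nu(\omega)|\le e^{-t}\|\zeta\|$. For every $\omega$, the product structure of $K$ in $(u,v)$ gives
\[
\E|\hat\nu(\omega)|^2\le s^2\|K^{1/2}e^{\mathrm i\omega u}\|^2=s^2e^{-(1-1/d)\omega^2}.
\]
Hence $\E\int|\hat\nu|^2\le Cs^2e^{-t}$. Apply Plancherel's identity and Cauchy--Schwarz on $[-T,T]$, and Chebyshev's inequality outside it. This gives
\[
\E\|\nu\|_{\mathrm{TV}}\le Cs\big(\sqrt T\,e^{-t/2}+1/T\big).
\]
With $T=e^{t/3}$, condition \eqref{hyp} holds. Now \eqref{fano} reads $p\le Cm(\log(nd))^{3+\ell/2}$, which is the claim.

\paragraph{Part (ii).} Take $e^{cd}$ unit vectors at mutual distance at least $1/2$. Extend each to an orthogonal matrix $S^{-1}$ that has it as first row. Let $\mathcal U$ be the polynomials in $\Phi$ of degree at most $k$, so that $M\le(r+1)^k$. For orthogonal $S$, the operator $K$ preserves $\mathcal U$ and commutes with conditioning on $\Phi$. Therefore
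\[
\E\big\|\E_\gamma[\zeta\mid\Phi]\big\|^2\le s^2\sum_{j>k}(r/d)^j\le2s^2d^{-(k+1)/2}.
\]
Condition \eqref{hyp} holds for $k=\lceil C\log(nd)/\log d\rceil$, and \eqref{fano} is the claim.\qed

\end{document}
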